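\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sC}{\mathsf C}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
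\newcommand{\eps}{\varepsilon}

\title{\bf Sharp Turnpike Exponents for Linear-Quadratic Optimal Control with Regime Switching and Random Nonhomogeneous Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We study a stochastic linear-quadratic control problem on a long horizon, with irreducible Markov switching and adapted, locally square-integrable nonhomogeneous terms. We assume that the solution of the Riccati equation is uniformly regular and converges to a stabilizing limit, as it does for stabilizable systems with positive definite weights. For $1<\ell\le p\le\infty$, $\ell<\infty$, we give a necessary and sufficient condition for an exponential turnpike estimate in $L^\ell$ that is uniform over nonhomogeneous terms bounded in $L^p$ on unit time intervals. When the condition holds, we determine the optimal exponents at both ends of the horizon, and the critical growth rate of the nonhomogeneous terms. The answers involve the moment Lyapunov exponents of the limiting closed-loop system at the orders $\ell$ and $p/(p-1)$, and the convergence rate of the Riccati solution on the controlled subspace. The case $\ell=p=2$ sharpens a theorem of Mei, Wang and Yong.

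\medskip
\noindent{\bf Keywords.} Turnpike property, stochastic linear-quadratic control, regime switching, moment Lyapunov exponent, Riccati equation, optimal rate.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93D23, 93E15, 93E20.

\section{Introduction}

Fix a complete probability space carrying a one-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$ on $\cM=\{1,\dots,m_0\}$ with generator $(\lambda_{ii'})$. The case $m_0=1$ is allowed. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of $(W,\alpha)$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $\E^i$ for the expectation when $\alpha(0)=i$, and $\|\cdot\|_\theta$ for the norm of $L^\theta(\Omega)$. Matrices carry the operator norm. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x\in\R^n,\quad\alpha(0)=i,
\end{equation}
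and the cost is
\[
J_T(x,i;u)=\E\int_0^T\Big(\tfrac12\la QX,X\ra+\la SX,u\ra+\tfrac12\la Ru,u\ra+\la q,X\ra+\la r,u\ra\Big)dt .
\]
All matrices are evaluated at $\alpha(t)$. We call $f=(b,\sigma,q,r)$ the \emph{data}, and we assume the following.

\medskip
{\bf(H1)} The chain is irreducible. For each $i$, $A(i),C(i),Q(i)\in\R^{n\times n}$, $B(i),D(i),S(i)^\top\in\R^{n\times m}$ and $R(i)\in\R^{m\times m}$, with $Q(i),R(i)$ symmetric. The maps $B$ and $D$ are not both identically zero.

\medskip
{\bf(H2)} The process $f$ is progressively measurable, and $\E\int_0^T|f|^2dt<\infty$ for every $T>0$.

\medskip
{\bf Problem (LQ)$_T$.} Minimize $J_T(x,i;u)$ over the progressively measurable $\R^m$-valued controls with $\E\int_0^T|u|^2dt<\infty$.

\medskip
Put $\Lambda[P](i)=\sum_{i'}\lambda_{ii'}P(i')$, $\cR(P)=R+D^\top PD$ and $\cS(P)=B^\top P+D^\top PC+S$. The Riccati equation of the problem is
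\begin{equation}\label{DRE}
\dot P_T+\Lambda[P_T]+P_TA+A^\top P_T+C^\top P_TC+Q-\cS(P_T)^\top\cR(P_T)^{-1}\cS(P_T)=0,\quad P_T(T)=0 .
\end{equation}
A map $\Theta:\cM\to\R^{m\times n}$ is a \emph{stabilizer} if, when $f=0$, the feedback $u=\Theta X$ gives $\E\int_0^\infty|X|^2dt<\infty$ for all $(x,i)$. Our last standing assumption is the following.

\medskip
{\bf(H3)} For every $T$, \eqref{DRE} has a solution with $\cR(P_T)\ge\delta_0I$, where $\delta_0>0$ does not depend on $T$. The limit $P_\infty(i)=\lim_{T\to\infty}P_T(0,i)$ exists, and $\Theta_\infty=-\cR(P_\infty)^{-1}\cS(P_\infty)$ is a stabilizer.

\medskip
This allows indefinite weights. It is implied by the more familiar condition

\medskip
{\bf(H3)$'$} $R>0$, $Q-S^\top R^{-1}S>0$, and a stabilizer exists.

\medskip
The \emph{strong turnpike property} (STP) says that, away from the two ends of $[0,T]$, the optimal pair $(\bar X_T^x,\bar u_T^x)$ is exponentially close to a pair $(\bar X_\infty^{x_\infty},\bar u_\infty^{x_\infty})$ that does not depend on $T$ and may start from another point $x_\infty$. Under (H3)$'$, and with all transition rates positive, Mei, Wang and Yong \cite[Theorem 4.1]{MWY2} proved that
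\begin{equation}\label{old}
\begin{split}
&\E|\bar X_T^x(t)-\bar X_\infty^{x_\infty}(t)|^2+\E\int_0^te^{-\frac\delta4(t-s)}|\bar u_T^x(s)-\bar u_\infty^{x_\infty}(s)|^2ds\\
&\quad\le Ke^{-\frac\delta4t}|x-x_\infty|^2+Ke^{-\frac\delta8(T-t)}\Big(e^{-\frac\delta4t}|x|^2+\int_0^\infty e^{-\frac\delta4|t-s|}\E|f(s)|^2ds\Big),
\end{split}
\end{equation}
provided that the last integral is bounded in $t$. Here $\delta>0$ comes from a Lyapunov inequality for the limiting closed-loop system.

In deterministic control, turnpike rates are tied to the decay of the optimal closed loop \cite{TZ,BP}. That the effect of a perturbation decays exponentially in time is shown in \cite{GSS}; see \cite{SNA} for discrete-time stochastic problems. The continuous-time stochastic linear-quadratic theory goes back to Sun, Wang and Yong \cite{SWY}, and mean-square estimates were obtained in \cite{SY}. Regime switching was introduced in \cite{MWY1,MWY2}, and then studied for games \cite{LWZ} and mean-field systems \cite{MRW}. For constant data and no switching, Hu, Li, Wang and Xiong \cite{HLWX} allow indefinite weights under a joint coercivity condition, which together with stabilizability gives (H3). Lin and Touzi \cite{LT} treat the ergodic problem with bounded random coefficients. To our knowledge, the best turnpike exponents for random data have not been identified, and neither have the moments and the growth rates for which the property holds.

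We answer these questions. Let $I_k=[k,k+1]$ for integers $k\ge0$, and set
\[
[h]_{\theta,k}=\Big\|\Big(\int_{I_k}|h|^2dt\Big)^{1/2}\Big\|_\theta,\qquad[h]^*_{\theta,k}=\Big\|\sup_{I_k}|h|\Big\|_\theta .
\]
For a process defined only on $[0,T]$, the interval $I_k$ is replaced by $I_k\cap[0,T]$. Throughout,
\[
1<\ell\le p\le\infty,\qquad\ell<\infty,\qquad 1/p+1/p'=1 .
\]
The data are measured in $L^p$ and the error in $L^\ell$:
\[
f_k=[f]_{p,k},\qquad\cD_T(j)=[\bar X_T^x-\bar X_\infty^{x_\infty}]^*_{\ell,j}+[\bar u_T^x-\bar u_\infty^{x_\infty}]_{\ell,j}.
\]

\begin{definition}\label{defSTP}
The \emph{$(\ell,p)$-STP holds with exponents $a,\omega>0$} if there is a constant $K$ with the following property. For every $i$, every $x_\infty$, and every $f$ satisfying (H2) and $\sup_kf_k<\infty$, there is a pair $(\bar X_\infty^{x_\infty},\bar u_\infty^{x_\infty})$ such that, for all $x$, all $T$ and all integers $0\le j<T$,
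\begin{equation}\label{STP}
\cD_T(j)\le Ke^{-aj}|x-x_\infty|+Ke^{-\omega(T-j)}\Big(e^{-aj}|x|+\sup_kf_k\Big).
\end{equation}
\end{definition}

Let $V$ be the smallest subspace of $\R^n$ that contains the ranges of all $B(i),D(i)$ and is invariant under all $A(i),C(i)$. Let $\kappa(\theta)$ be the exponential decay rate in $L^\theta$ of the limiting closed-loop flow, and $\kappa_V(\theta)$ that of its restriction to $V$. Let $\mu_V$ be the convergence rate of the Riccati solution on $V$. The precise definitions are in Section~\ref{sec3}. Under (H1)--(H3) we prove an estimate that tracks the effect of the data on each time interval (Theorem~\ref{main}), together with lower bounds. The conclusions are as follows.

\medskip
$\bullet$ {\bf Bounded case} (Theorem~\ref{char}). The $(\ell,p)$-STP holds for some exponents if and only if
\begin{equation}\label{crit}
\kappa(\ell)>0\quad\text{and}\quad\kappa_V(p')>0 .
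\end{equation}
The suprema of the possible exponents are then
\begin{equation}\label{best}
a_*=\kappa(\ell),\qquad\omega_*=\min\{\mu_V,\kappa_V(p')\}.
\end{equation}
Condition \eqref{crit} is automatic when $\ell=2\le p$. If $V=\R^n$ and $P_\infty>0$, then $\mu_V=2\kappa(2)$.

\medskip
$\bullet$ {\bf Unbounded case} (Theorem~\ref{growth}). Under \eqref{crit}, the optimal pairs converge as $T\to\infty$ for all data with $f_k\le e^{\varrho k}$ if and only if $\varrho<\kappa_V(p')$. By comparison, the hypothesis of \eqref{old} amounts to $\sup_kf_k<\infty$ with $p=2$.

\medskip
$\bullet$ {\bf Irreducible case} (Theorem~\ref{irr}). Suppose that \eqref{crit} holds, that $P_\infty>0$, and that the limiting closed-loop matrices have no common nontrivial invariant subspace. Then the worst-case error due to the data is comparable to $e^{-\omega_*(T-j)}$, with an extra factor $T-j$ exactly when $\kappa(p')=2\kappa(2)$.

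\medskip
Thus even the mean-square turnpike rate depends on the integrability of the data. The reason is that future data act on the present control through their correlation with the closed-loop flow, and $L^p$ data see the moment of order $p'$ of that flow. The numbers $-\theta\kappa(\theta)$ are the classical moment Lyapunov exponents \cite{Arn}. Their positive zero is known to govern the tails of switching linear diffusions \cite{SaYa}.

Section~\ref{sec2} recalls the finite-horizon solution, and Section~\ref{sec3} constructs its limit. The main estimate is proved in Section~\ref{sec4} and its optimality in Section~\ref{sec5}. Section~\ref{sec6} contains concluding remarks, and Section~\ref{sec7} contains the proofs of the auxiliary results. The constants $K,c>0$ may depend on the coefficients, on the moment orders and on the chosen exponents. They never depend on the horizon, the time indices, the initial states or the data.

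\section{The Optimal Pair of Problem (LQ)$_T$}\label{sec2}

For $0<T\le\infty$ set $\Theta_T=-\cR(P_T)^{-1}\cS(P_T)$ and
\[
A_T=A+B\Theta_T,\qquad C_T=C+D\Theta_T,\qquad\varphi_T=P_Tb+C_T^\top P_T\sigma+\Theta_T^\top r+q .
\]
Since \eqref{DRE} is autonomous, $P_T(t,i)=P_{T-t}(0,i)$. Under (H3), the matrices $P_T,\Theta_T,A_T,C_T$ are therefore bounded uniformly in $T$. Also, $P_\infty$ is an equilibrium of the differential equation in \eqref{DRE}, because it is the limit of a trajectory. The letter $N$ always denotes a martingale orthogonal to $W$; it accounts for the jumps of $\alpha$.

We use the following result of Zhang, Li and Xiong \cite{ZLX}; see also \cite[Proposition 2.1]{MWY2}.

\begin{proposition}\label{finite}
Let {\rm(H1)--(H3)} hold and $T<\infty$. Problem {\rm(LQ)$_T$} has a unique optimal control. It is $\bar u_T=\Theta_T\bar X_T+v_T$, where
\begin{equation}\label{v}
v_T=-\cR(P_T)^{-1}\big(B^\top\eta_T+D^\top\zeta_T+D^\top P_T\sigma+r\big)
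\end{equation}
and $(\eta_T,\zeta_T)$ is the square-integrable solution of the backward equation
\[
d\eta_T=-(A_T^\top\eta_T+C_T^\top\zeta_T+\varphi_T)\,dt+\zeta_T\,dW+dN,\qquad\eta_T(T)=0 .
\]
When $f=0$, the optimal cost is $\frac12\la P_T(0,i)x,x\ra$.
\end{proposition}

The next result is due to \cite{MWY1} for positive transition rates. Section~\ref{sec7} recalls the argument, which does not use that restriction.

\begin{proposition}\label{definite}
Conditions {\rm(H1)} and {\rm(H3)$'$} imply {\rm(H3)}, with $P_\infty>0$.
\end{proposition}

Let $\Pi$ be the orthogonal projection onto $V$. The subspace $V$ is invariant under $A_T$ and $C_T$, so $\Pi A_T^\top=\Pi A_T^\top\Pi$ and $\Pi C_T^\top=\Pi C_T^\top\Pi$. Only $\Pi\eta_T$ and $\Pi\zeta_T$ enter \eqref{v}. \emph{From now on $\eta_T,\zeta_T$ denote these projections.} They satisfy
\begin{equation}\label{BSDE}
d\eta_T=-\Pi(A_T^\top\eta_T+C_T^\top\zeta_T+\varphi_T)\,dt+\zeta_T\,dW+dN .
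\end{equation}
For $T\le\infty$, let $\Phi_T(s,t)$ be the closed-loop flow:
\[
d_s\Phi_T=A_T\Phi_T\,ds+C_T\Phi_T\,dW(s),\qquad\Phi_T(t,t)=I .
\]
It maps $V$ into $V$. For finite $T$, It\^o's formula gives
\begin{equation}\label{rep}
\eta_T(j)=\E_j\int_j^T(\Phi_T(s,j)\Pi)^\top\varphi_T(s)\,ds .
\end{equation}

\section{Asymptotic Behavior of the Feedback Law}\label{sec3}

Assumptions (H1)--(H3) are in force from here on. For $\theta\in[1,\infty)$ and $\tau\ge0$, put
\begin{gather*}
M_\theta(\tau)=\max_i\big(\E^i|\Phi_\infty(\tau,0)|^\theta\big)^{1/\theta},\qquad M^V_\theta(\tau)=\max_i\big(\E^i|\Phi_\infty(\tau,0)\Pi|^\theta\big)^{1/\theta},\\
\Delta(\tau,i)=P_\infty(i)-P_\tau(0,i),\qquad\gamma(\tau)=\max_i|\Delta(\tau,i)\Pi| .
\end{gather*}

\begin{definition}
We set
\[
\kappa(\theta)=-\lim_{\tau\to\infty}\frac{\log M_\theta(\tau)}\tau,\quad\kappa_V(\theta)=-\lim_{\tau\to\infty}\frac{\log M^V_\theta(\tau)}\tau,\quad\mu_V=-\limsup_{\tau\to\infty}\frac{\log\gamma(\tau)}\tau,
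\]
with $\mu_V=\infty$ if $\gamma\equiv0$. A real number $\beta$ is \emph{admissible} for a function $F\ge0$ if $\sup_{\tau\ge0}e^{\beta\tau}F(\tau)<\infty$.
\end{definition}

The functions $M_\theta$ and $M_\theta^V$ are locally bounded, and they are submultiplicative by the Markov property. By Fekete's lemma the two limits exist, and
\begin{equation}\label{fekete}
M_\theta(\tau)\ge e^{-\kappa(\theta)\tau},\qquad M_\theta^V(\tau)\ge e^{-\kappa_V(\theta)\tau}.
\end{equation}
The limits are finite because $\Phi_\infty$ and its inverse solve linear equations with bounded coefficients. Both are nonincreasing in $\theta$, and $\kappa_V\ge\kappa$. By H\"older's inequality $\theta\kappa(\theta)$ is concave, so $\kappa$ is continuous on $(1,\infty)$. By (H3), $M_2^2$ is integrable, so $\kappa(2)>0$. Every number strictly below $\kappa(\theta)$, $\kappa_V(\theta)$ or $\mu_V$ is admissible for the corresponding function.

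The results of this section are proved in Section~\ref{sec7}. The first one collects standard estimates; compare \cite{EPQ,KP}.

\begin{lemma}\label{local}
Let $\sA,\sC$ be bounded progressively measurable matrix processes on $I_k\cap[0,T]$, where $k<T$.

{\rm(i)} If $1\le\theta<\infty$ and $dY=(\sA Y+g)dt+(\sC Y+h)dW$, then
\[
[Y]^*_{\theta,k}\le K\big(\|Y(k)\|_\theta+[g]_{\theta,k}+[h]_{\theta,k}\big).
\]

{\rm(ii)} Let $1<\theta<\infty$ and $[g]_{\theta,k}<\infty$. For every terminal value $\xi\in L^\theta$, the equation $dy=-(\sA^\top y+\sC^\top z+g)dt+z\,dW+dN$ has a unique adapted solution with $[y]^*_{\theta,k}+[z]_{\theta,k}<\infty$, and
\[
[y]^*_{\theta,k}+[z]_{\theta,k}\le K\big(\|\xi\|_\theta+[g]_{\theta,k}\big).
\]
\end{lemma}

\begin{lemma}\label{gap}
We have $\mu_V>0$ and
\begin{equation}\label{gain}
|\Theta_T(t,i)-\Theta_\infty(i)|\le K\gamma(T-t),\qquad|\Pi(\varphi_T-\varphi_\infty)(t)|\le K\gamma(T-t)|f(t)| .
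\end{equation}
Moreover, $|\partial_\tau\Delta(\tau,i)\Pi|\le K\gamma(\tau)$, and $\gamma(\tau')\le K\gamma(\tau)$ whenever $|\tau-\tau'|\le1$.
\end{lemma}

The next lemma shows that the finite-horizon flows decay as fast as the limiting one, with no loss in the exponent.

\begin{lemma}\label{duhamel}
Let $1\le\theta<\infty$ and $T\le\infty$, and let $0\le\nu\le j<T$ be integers.

{\rm(i)} If $a$ is admissible for $M_\theta$ and $dY=(A_TY+g)dt+(C_TY+h)dW$, then
\begin{equation}\label{duh}
[Y]^*_{\theta,j}\le Ke^{-a(j-\nu)}\|Y(\nu)\|_\theta+K\sum_{k=\nu}^je^{-a(j-k)}\big([g]_{\theta,k}+[h]_{\theta,k}\big).
\end{equation}
If $Y(\nu),g,h$ take values in $V$, it suffices that $a$ be admissible for $M^V_\theta$.

{\rm(ii)} Let $\beta$ be admissible for $M_\theta^V$, and let $\mu>0$ be admissible for $\gamma$. With suprema over $s\in I_j\cap[0,T]$,
\begin{align}
\big(\E_\nu\sup|\Phi_T(s,\nu)\Pi|^\theta\big)^{1/\theta}&\le Ke^{-\beta(j-\nu)},\label{flow1}\\
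\big(\E_\nu\sup|(\Phi_T-\Phi_\infty)(s,\nu)\Pi|^\theta\big)^{1/\theta}&\le Ke^{-\beta(j-\nu)}e^{-\mu(T-j)}.\label{flow2}
\end{align}
\end{lemma}

\begin{corollary}\label{mu}
If $a$ and $\beta$ are admissible for $M_2$ and $M_2^V$, then $a+\beta$ is admissible for $\gamma$. If $P_\infty>0$, then
\begin{equation}\label{Dlow}
\la\Delta(\tau,i)x,x\ra\ge c\,\E^i|\Phi_\infty(\tau,0)x|^2,
\end{equation}
and hence $\kappa(2)+\kappa_V(2)\le\mu_V\le2\kappa_V(2)$. In particular, $\mu_V=2\kappa(2)$ if $P_\infty>0$ and $V=\R^n$.
\end{corollary}

We turn to the affine part $v_T$ of the feedback, under the following assumption.

\medskip
{\bf(H4)} The numbers $\beta,\mu>0$ are admissible for $M^V_{p'}$ and $\gamma$, respectively, and $\sum_ke^{-\beta k}f_k<\infty$.

\medskip
Write
\[
F_j=\sum_{k\ge j}e^{-\beta(k-j)}f_k,\qquad F_j^T=\sum_{k\ge j}e^{-\beta(k-j)}e^{-\mu(T-k)^+}f_k .
\]

\begin{proposition}\label{adjoint}
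Let {\rm(H4)} hold. For $T=\infty$, the right side of \eqref{rep}, read as a series over the intervals $I_k$, converges in $L^p$. It gives the values at integer times of a solution $(\eta_\infty,\zeta_\infty)$ of \eqref{BSDE} on $[0,\infty)$. Define $v_\infty$ by \eqref{v}. Then, for integers $0\le j<T$,
\begin{align}
[\eta_T]^*_{\ell,j}+[\zeta_T]_{\ell,j}+[v_T]_{\ell,j}&\le KF_j\qquad(T\le\infty),\label{vb}\\
[\eta_T-\eta_\infty]^*_{\ell,j}+[\zeta_T-\zeta_\infty]_{\ell,j}+[v_T-v_\infty]_{\ell,j}&\le KF_j^T\qquad(T<\infty).\label{vd}
\end{align}
\end{proposition}

The \emph{limit pair} $(\bar X_\infty^{x_\infty},\bar u_\infty^{x_\infty})$ is obtained by solving \eqref{state} from $x_\infty$ with the feedback
\begin{equation}\label{limit}
\bar u_\infty=\Theta_\infty\bar X_\infty+v_\infty .
\end{equation}
If $f$ vanishes for large times, then (H4) holds with $p=2$ and small $\beta,\mu$. So the limit pair is always defined for such data.

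\section{Strong Turnpike Property}\label{sec4}

The effect of the data on $I_k$ upon the error on $I_j$ is described by the kernel
\[
G_T(j,k)=G(j,k)\,e^{-\mu(T-\max\{j,k\})^+},\qquad G(j,k)=\begin{cases}e^{-a(j-k)},&k\le j,\\ e^{-\beta(k-j)},&k\ge j.\end{cases}
\]

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold, and let $a>0$ be admissible for $M_\ell$. Then the limit pair \eqref{limit} satisfies, for all $x,x_\infty,i,T$ and all integers $0\le j<T$,
\begin{equation}\label{mainest}
\cD_T(j)\le K\Big(e^{-aj}|x-x_\infty|+e^{-\mu(T-j)}e^{-aj}|x|+\sum_{k\ge0}G_T(j,k)f_k\Big).
\end{equation}
In particular, if $x=x_\infty$, then $\cD_T(j)\to0$ as $T\to\infty$ for each $j$.
\end{theorem}

Let us first compare this with \eqref{old}. Take $\ell=p=2$. The Lyapunov inequality defining $\delta$ in \cite{MWY2} gives $M_2(\tau)^2\le Ke^{-\delta\tau}$. By Corollary~\ref{mu}, we may take $a=\beta=\delta/2$ and $\mu=\delta$. Note that
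\begin{equation}\label{tri}
|j-k|+(T-\max\{j,k\})^+\ge T-j .
\end{equation}
Hence $G_T(j,k)\le e^{-\frac\delta4(T-j)}e^{-\frac\delta4|j-k|}$. Summing geometric series, we also have $\sum_kG_T(j,k)\le Ke^{-\frac\delta2(T-j)}$. The square of the sum in \eqref{mainest} is therefore at most
\[
K\min\Big\{e^{-\frac\delta2(T-j)}\int_0^\infty e^{-\frac\delta4|j-s|}\E|f(s)|^2ds,\ \ e^{-\delta(T-j)}\sup_kf_k^2\Big\}.
\]
The first bound, summed over the intervals up to time $t$, gives \eqref{old} with $\delta/2$ in place of $\delta/8$. The second has exponent $\delta$.

\begin{proof}[Proof of Theorem \ref{main}]
We drop the superscripts $x,x_\infty$. Summing a geometric series gives
\begin{equation}\label{conv}
\sum_{\nu\le\min\{j,k\}}e^{-a(j-\nu)}e^{-\beta(k-\nu)}\le KG(j,k).
\end{equation}
The process $\bar X_T$ solves the equation of Lemma~\ref{duhamel}(i) with $g=Bv_T+b$ and $h=Dv_T+\sigma$. By \eqref{vb} and \eqref{conv},
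\begin{equation}\label{Xb}
[\bar X_T]^*_{\ell,j}\le Ke^{-aj}|x|+K\sum_{\nu\le j}e^{-a(j-\nu)}F_\nu\le Ke^{-aj}|x|+K\sum_kG(j,k)f_k .
\end{equation}

Set $\widehat X=\bar X_T-\bar X_\infty$ and $w=(\Theta_T-\Theta_\infty)\bar X_T+v_T-v_\infty$. Then
\[
\bar u_T-\bar u_\infty=\Theta_\infty\widehat X+w,\qquad d\widehat X=(A_\infty\widehat X+Bw)dt+(C_\infty\widehat X+Dw)dW .
\]
For $\nu<T$ we have $e^{-\mu(T-\nu)}G(\nu,k)\le G_T(\nu,k)$. So \eqref{gain}, \eqref{vd} and \eqref{Xb} give
\[
[w]_{\ell,\nu}\le Ke^{-\mu(T-\nu)}e^{-a\nu}|x|+K\sum_kG_T(\nu,k)f_k .
\]
Extend $w$ by zero after $T$ and apply Lemma~\ref{duhamel}(i) with infinite horizon:
\[
\cD_T(j)\le Ke^{-aj}|x-x_\infty|+K\sum_{\nu\le j}e^{-a(j-\nu)}[w]_{\ell,\nu}.
\]
The terms containing $|x|$ add up to at most $Ke^{-aj}e^{-\mu(T-j)}|x|$. It remains to show that
\[
\sum_{\nu\le j}e^{-a(j-\nu)}G_T(\nu,k)\le KG_T(j,k).
\]
By \eqref{conv}, the indices $\nu\le\min\{j,k\}$ contribute at most $KG(j,k)e^{-\mu(T-k)^+}\le KG_T(j,k)$. The indices $k<\nu\le j$, if there are any, contribute
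\[
e^{-a(j-k)}\sum_{k<\nu\le j}e^{-\mu(T-\nu)}\le KG_T(j,k).
\]
This proves \eqref{mainest}. The last assertion follows by dominated convergence, because $G_T\le G$ and $\sum_kG(j,k)f_k<\infty$.
\end{proof}

\section{Optimality of the Exponents}\label{sec5}

To obtain lower bounds, we pair the optimal control with finitely many test controls. For a seminorm $\mathfrak n$ on $V$, let $|\mathfrak n|$ be its maximum on the unit sphere of $V$. The following lemma is proved in Section~\ref{sec7}.

\begin{lemma}\label{test}
There is a finite set $\cH$ of bounded deterministic functions $h:[0,1]\to\R^m$ with the following property. Let $j\ge0$ be an integer, and let $Y=Y^h$ solve
\[
dY=\big(AY+Bh(t-j)\big)dt+\big(CY+Dh(t-j)\big)dW\ \text{ on }I_j,\qquad Y(j)=0 .
\]
Then $Y^h$ takes values in $V$ and, for every initial regime and all seminorms $(\mathfrak n_i)_{i\in\cM}$ on $V$,
\[
\sum_{h\in\cH}\E\,\mathfrak n_{\alpha(j+1)}\big(Y^h(j+1)\big)\ge c\max_i|\mathfrak n_i| .
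\]
\end{lemma}

Given $j$, $h$ and $j+2\le T\le\infty$, put $Y_T(s)=\Phi_T(s,j+1)Y(j+1)$ for $s\ge j+1$. Apply the lemma to $\mathfrak n_i(y)=(\E^i|\Phi_\infty(k-j-1,0)y|^{p'})^{1/p'}$. The Markov property and Jensen's inequality give
\begin{equation}\label{Ylow}
\sum_{h\in\cH}\|Y_\infty(k)\|_{p'}\ge cM^V_{p'}(k-j-1),\qquad k\ge j+1 .
\end{equation}
For a random vector $Z$ with all moments finite, let $Z^\sharp=|Z|^{p'-2}Z/\|Z\|_{p'}^{p'-1}$, with $Z^\sharp=0$ where $Z=0$. Then $Z^\sharp$ is square-integrable, $\|Z^\sharp\|_p\le1$, and $\E\la Z^\sharp,Z\ra=\|Z\|_{p'}$. Finally, define the linear functional
\begin{equation}\label{L}
L_T(f)=\E\la\eta_T(j+1),Y(j+1)\ra=\E\int_{j+1}^T\la\varphi_T(s),Y_T(s)\ra ds .
\end{equation}
The second equality is \eqref{rep}. When $T=\infty$, we only use data that vanish for large times.

\begin{lemma}\label{dual}
Let $0<\eps\le1$, and let $k\ge j+1$ be an integer.

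{\rm(i)} If $f=0$ on $[0,j+1)$, then $|L_T(f)|\le K\big([\bar X_T]^*_{\ell,j}+[\bar u_T]_{\ell,j}\big)$.

{\rm(ii)} If $q=Y_\infty(k)^\sharp\one_{[k,k+\eps)}$ and $b,\sigma,r$ vanish, then $L_\infty(f)\ge(\eps-K\eps^2)\|Y_\infty(k)\|_{p'}$.

{\rm(iii)} Let $k+1\le T<\infty$ and $Z_k=\Delta(T-k,\alpha(k))Y_T(k)$. If $b=-Z_k^\sharp\one_{[k,k+\eps)}$, $q=-P_\infty b$, and $\sigma,r$ vanish, then $v_\infty=0$ and
\[
L_T(f)\ge\eps\|Z_k\|_{p'}-K\eps^2\gamma(T-k)\|Y_T(k)\|_{p'}.
\]
\end{lemma}

\begin{proof}
(i) Put $\tilde h=h(\cdot-j)-\Theta_TY$, so that $dY=(A_TY+B\tilde h)dt+(C_TY+D\tilde h)dW$. The data vanish on $[j,j+1)$. Hence It\^o's formula, \eqref{BSDE} and \eqref{v} give
\[
L_T(f)=\E\int_{I_j}\la B^\top\eta_T+D^\top\zeta_T,\tilde h\ra dt=-\E\int_{I_j}\la\cR(P_T)(\bar u_T-\Theta_T\bar X_T),\tilde h\ra dt .
\]
Since $[\tilde h]_{\ell/(\ell-1),j}\le K$, H\"older's inequality proves the claim.

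(ii) Here $\varphi_\infty=q$. For $s\in I_k$ we have $|\E_kY_\infty(s)-Y_\infty(k)|\le K(s-k)|Y_\infty(k)|$. Insert this in \eqref{L} and use H\"older's inequality.

(iii) Here $\varphi_\infty=0$, so $\eta_\infty$, $\zeta_\infty$ and $v_\infty$ vanish. Also $\varphi_T(s)=\Delta(T-s,\alpha(s))Z_k^\sharp$ on $[k,k+\eps)$. The drift of $\Delta(T-s,\alpha(s))Y_T(s)$ is $(-\partial_\tau\Delta+\Lambda[\Delta]+\Delta A_T)Y_T$. Since $Y_T$ and $A_TY_T$ lie in $V$, Lemma~\ref{gap} bounds this drift on $I_k$ by $K\gamma(T-k)|Y_T|$. Hence
\[
\big|\E_k[\Delta(T-s,\alpha(s))Y_T(s)]-Z_k\big|\le K(s-k)\gamma(T-k)|Y_T(k)|,
\]
and we conclude as in (ii).
\end{proof}

\subsection{Bounded Case}

Fix any initial regime and take $x=x_\infty=0$. Let $\cE_T(j)$ be the supremum of $\cD_T(j)$ over all data that satisfy (H2), vanish for large times, and have $\sup_kf_k\le1$.

\begin{proposition}\label{lower}
Under {\rm(H1)} and {\rm(H3)}, for $T\ge j+2$,
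\[
\cE_T(j)\ge c\big(M^V_{p'}(T-j)+\gamma(T-j)\big).
\]
\end{proposition}

\begin{proof}
Use the data of Lemma~\ref{dual}(ii) with $k=\lceil T\rceil$ and a small fixed $\eps$. They vanish before $T$, so $(\bar X_T,\bar u_T)=0$. Choose $h$ by \eqref{Ylow}. Parts (i) and (ii) of the lemma, with infinite horizon, give
\[
\cD_T(j)\ge cL_\infty(f)\ge cM^V_{p'}(k-j-1)\ge cM^V_{p'}(T-j).
\]
The last step uses submultiplicativity and $0<T-k+1\le1$.

Next use the data of Lemma~\ref{dual}(iii) with $k=j+1$. They satisfy $\sup_\nu f_\nu\le K$, and this time $(\bar X_\infty,\bar u_\infty)=0$ on $[0,j+1]$. By Lemma~\ref{test} with $\mathfrak n_i(y)=|\Delta(T-k,i)y|$, some $h$ gives $\|Z_k\|_{p'}\ge c\gamma(T-k)$. Also $\|Y_T(k)\|_{p'}\le K$. For a small fixed $\eps$ we obtain
\[
\cD_T(j)\ge cL_T(f)\ge c\gamma(T-j-1)\ge c\gamma(T-j).
\]
Dividing the data by a constant completes the proof.
\end{proof}

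\begin{theorem}\label{char}
Let {\rm(H1)} and {\rm(H3)} hold, and define $a_*,\omega_*$ by \eqref{best}. The $(\ell,p)$-STP holds with any exponents $0<a<a_*$ and $0<\omega<\omega_*$. It fails if $a>a_*$ or $\omega>\omega_*$. In particular, it holds for some exponents if and only if \eqref{crit} holds.
\end{theorem}

\begin{proof}
Given $0<a<a_*$ and $0<\omega<\omega_*$, choose $\beta\in(\omega,\kappa_V(p'))$ and $\mu\in(\omega,\mu_V)$. By \eqref{tri}, $G_T(j,k)\le e^{-\omega(T-j)}e^{-(\beta-\omega)(k-j)}$ for $k\ge j$. For $k\le j$ we have $G_T(j,k)\le e^{-\omega(T-j)}e^{-a(j-k)}$. So \eqref{mainest} implies \eqref{STP}.

Conversely, assume \eqref{STP}. Taking $x=x_\infty$ shows that the pair in Definition~\ref{defSTP} is the limit of the optimal pairs. For data that vanish for large times it is therefore the pair \eqref{limit}, by Theorem~\ref{main} with $\ell=p=2$. With $f=0$ and $x=0$, \eqref{STP} gives $\|\Phi_\infty(j,0)x_\infty\|_\ell\le Ke^{-aj}|x_\infty|$ for every initial regime. Thus $a\le\kappa(\ell)$. It also gives $\cE_T(0)\le Ke^{-\omega T}$, so $\omega\le\omega_*$ by Proposition~\ref{lower}. The last assertion follows because $\mu_V>0$.
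\end{proof}

Let $\theta_*=\sup\{\theta:\kappa(\theta)>0\}$. By monotonicity and continuity, $\theta_*\in(2,\infty]$, and $\kappa(\theta)>0$ exactly when $\theta<\theta_*$. This gives the following consequence.

\begin{corollary}\label{range}
Let {\rm(H1)} and {\rm(H3)} hold, let $V=\R^n$, and let $1<p<\infty$. The $(p,p)$-STP holds for some exponents if and only if $\max\{p,p'\}<\theta_*$.
\end{corollary}

\subsection{Unbounded Case}

We say that the optimal pairs \emph{converge} if, as $T\to\infty$, they converge in the norms that define $\cD_T(j)$, for each $j$.

\begin{theorem}\label{growth}
Let {\rm(H1)} and {\rm(H3)} hold, and fix $(x,i)$.

{\rm(i)} Let $w_k\ge0$ and $\sum_kw_kM^V_{p'}(k)=\infty$. There are data satisfying {\rm(H2)} and $f_k\le w_k$ such that
\[
\limsup_{T\to\infty}\big([\bar X_T]^*_{\ell,0}+[\bar u_T]_{\ell,0}\big)=\infty .
\]

{\rm(ii)} Assume \eqref{crit}. The optimal pairs converge for all data satisfying {\rm(H2)} and $f_k\le e^{\varrho k}$ if and only if $\varrho<\kappa_V(p')$.
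\end{theorem}

\begin{proof}
(i) Take $j=0$. By \eqref{Ylow} and submultiplicativity, some $h\in\cH$ satisfies $\sum_{k\ge1}w_k\|Y_\infty(k)\|_{p'}=\infty$. Fix $\eps$ so that the factor in Lemma~\ref{dual}(ii) is at least $\eps/2$. For a bounded real sequence $z=(z_k)_{k\ge1}$, let $f^z$ be the data whose only nonzero component is
\[
q=\sum_{k\ge1}z_kw_kY_\infty(k)^\sharp\one_{[k,k+\eps)} .
\]
For each integer $T\ge2$, the map $z\mapsto L_T(f^z)$ is a bounded linear functional for the supremum norm. If $z$ is the indicator of $\{1,\dots,\nu\}$, then \eqref{vd} with $\ell=p=2$ gives
\[
\lim_{T\to\infty}L_T(f^z)=L_\infty(f^z)\ge\frac\eps2\sum_{k=1}^\nu w_k\|Y_\infty(k)\|_{p'} .
\]
So the norms of these functionals are unbounded. By the Banach--Steinhaus theorem, $\sup_T|L_T(f^z)|=\infty$ for some $z$ with $\sup_k|z_k|\le1$. Now apply Lemma~\ref{dual}(i).

(ii) If $\varrho<\kappa_V(p')$, apply Theorem~\ref{main} with $\max\{\varrho,0\}<\beta<\kappa_V(p')$. Otherwise apply (i) and \eqref{fekete}.
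\end{proof}

\subsection{Irreducible Case}

The behavior at the endpoint exponents can be settled under one more assumption.

\medskip
{\bf(H5)} $P_\infty>0$, and the only subspaces invariant under all $A_\infty(i),C_\infty(i)$ are $\{0\}$ and $\R^n$.

\medskip
This forces $V=\R^n$. We write $\asymp$ for equality up to positive constant factors. The next lemma adapts to our flow the quasi-multiplicativity of irreducible matrix products \cite{Feng}. It is proved in Section~\ref{sec7}.

\begin{lemma}\label{quasi}
Under {\rm(H5)}, for each $1\le\theta<\infty$ we have $(\E^i|\Phi_\infty(\tau,0)x|^\theta)^{1/\theta}\asymp e^{-\kappa(\theta)\tau}|x|$, uniformly in $i,\tau,x$.
\end{lemma}

\begin{theorem}\label{irr}
Assume {\rm(H1), (H3), (H5)} and \eqref{crit}. Then $a=\kappa(\ell)$, $\beta=\kappa(p')$ and $\mu=2\kappa(2)$ are admissible in Theorem~\ref{main}, and for $T\ge j+2$,
\[
\cE_T(j)\asymp\begin{cases}e^{-\min\{\beta,\mu\}(T-j)},&\beta\ne\mu,\\ (T-j)e^{-\mu(T-j)},&\beta=\mu .\end{cases}
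\]
Moreover, given $w_k\ge0$, the optimal pairs converge for all data satisfying {\rm(H2)} and $f_k\le w_k$ if and only if $\sum_ke^{-\kappa(p')k}w_k<\infty$.
\end{theorem}

\begin{proof}
Admissibility follows from Lemma~\ref{quasi} and Corollary~\ref{mu}. Summing $G_T(j,k)$ over $k$ gives the upper bounds. Proposition~\ref{lower}, \eqref{fekete} and \eqref{Dlow} give $\cE_T(j)\ge ce^{-\min\{\beta,\mu\}(T-j)}$. The last assertion follows from Theorems~\ref{main} and~\ref{growth}(i).

It remains to obtain the factor $T-j$ when $\beta=\mu$. Choose $h$ with $\|Y(j+1)\|_{p'}\ge c$. By Lemma~\ref{quasi} and \eqref{flow2}, there is a constant $T_0\ge1$ such that
\[
\|Y_T(k)\|_{p'}\ge ce^{-\beta(k-j)},\qquad j+1\le k\le T-T_0 .
\]
By \eqref{Dlow} and Lemma~\ref{quasi}, $\Delta(\tau,i)\ge ce^{-\mu\tau}I$, while $\gamma(\tau)\le Ke^{-\mu\tau}$. For a small fixed $\eps$ and each such $k$, the lower bound in Lemma~\ref{dual}(iii) is therefore at least
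\[
ce^{-\mu(T-k)}e^{-\beta(k-j)}=ce^{-\mu(T-j)} .
\]
Add the corresponding data. Their supports lie in different unit intervals, so the sum has $\sup_kf_k\le K$. Its limit pair vanishes on $[0,j+1]$. By linearity and Lemma~\ref{dual}(i),
\[
\cE_T(j)\ge c\,(T-j-T_0-1)\,e^{-\mu(T-j)} .
\]
For $T-j\le2T_0+2$, the lower bound of the first paragraph suffices.
\end{proof}

In both examples below, $n=m=1$, $Q=R=1$ and $D=S=0$. Conditions (H3)$'$ and (H5) hold.

\begin{example}\label{ex1}
Let $m_0=1$, $A=-2$, $B=1$ and $C=2$. Then $P_T(0)=\tanh T$ and $\Phi_\infty(\tau,0)=e^{-5\tau+2W(\tau)}$, so $\kappa(\theta)=5-2\theta$. The $(p,p)$-STP holds exactly for $5/3<p<5/2$. For $\ell=2$,
\[
\cE_T(j)\asymp\begin{cases}e^{-(5-2p')(T-j)},&2\le p<3,\\ (T-j)e^{-2(T-j)},&p=3,\\ e^{-2(T-j)},&3<p\le\infty .\end{cases}
\]
The largest possible $\delta$ in \eqref{old} is $2$, which gives only $e^{-(T-t)/8}$ for the root-mean-square error.
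\end{example}

\begin{example}
Switching alone produces the same effects. Let $m_0=2$, $\lambda_{12}=\lambda_{21}=4$, $C=0$, $A=(1,-1)$ and $B=(0,1)$. The stabilizing equilibrium of \eqref{DRE} is $P_\infty=(13/2,3)$, and $A_\infty=(1,-4)$. By the Feynman--Kac formula, $-\theta\kappa(\theta)$ is the top eigenvalue of $(\lambda_{ii'})+\theta\operatorname{diag}A_\infty$. Thus
\[
\theta\kappa(\theta)=\tfrac12\big(8+3\theta-\sqrt{64+25\theta^2}\big).
\]
The $(p,p)$-STP holds exactly for $3/2<p<3$. For $\ell=2$, the exponent $\omega_*$ is $(7-\sqrt{41})/2$ when $p=2$, and twice that when $p=\infty$.
\end{example}

\section{Concluding Remarks}\label{sec6}

Two effects limit the turnpike rate near the terminal time. The finite-horizon controller ignores the data after time $T$, and this gives the exponent $\kappa_V(p')$. It also responds to present data with $P_T$ in place of $P_\infty$, and this gives the exponent $\mu_V$. Theorem~\ref{char} shows that the smaller of the two is the optimal exponent.

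These exponents describe the worst case over a class of adapted data, and particular data may give faster decay. Without (H5), we do not decide whether the suprema $a_*,\omega_*$ are attained. As in \eqref{old}, the control error is integrated in time.

\section{Proofs}\label{sec7}

\begin{proof}[Proof of Proposition \ref{definite}]
Take $f=0$. The running cost is at least $c(|X|^2+|u|^2)$, so $J_T$ is uniformly convex. By \cite{ZLX}, \eqref{DRE} then has a solution, and $\frac12\la P_T(0,i)x,x\ra$ is the optimal cost. This cost is positive for $x\ne0$, nondecreasing in $T$, and bounded by the infinite-horizon cost of a stabilizer. So $\cR(P_T)\ge R$, and $P_T(0,\cdot)$ converges to an equilibrium $P_\infty>0$. For $X=\Phi_\infty(\cdot,0)x$, It\^o's formula gives
\begin{equation}\label{cost}
2J_T(x,i;\Theta_\infty X)=\la P_\infty(i)x,x\ra-\E^i\la P_\infty(\alpha(T))X(T),X(T)\ra .
\end{equation}
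The right side is bounded above uniformly in $T$, so $\Theta_\infty$ is a stabilizer.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
It suffices to treat an interval of small fixed length $\eps$, and then iterate. For (i), apply the Burkholder--Davis--Gundy inequality after localization. The terms containing $Y$ are at most $K\sqrt\eps\,\|\sup|Y|\|_\theta$ and can be absorbed.

For (ii), given $(y,z)$, put $\psi=\sA^\top y+\sC^\top z+g$. Let $\tilde y(t)=\E_t[\xi+\int_t\psi\,ds]$, where the integral runs to the right endpoint. Let $\tilde z$ be the $W$-integrand of the martingale $\E_t[\xi+\int\psi\,ds]$. Its quadratic variation dominates $\int|\tilde z|^2ds$. The inequalities of Doob and Burkholder--Davis--Gundy give
\[
\big\|\sup|\tilde y|\big\|_\theta+\Big\|\Big(\int|\tilde z|^2\Big)^{1/2}\Big\|_\theta\le K\|\xi\|_\theta+K\sqrt\eps\,\Big\|\Big(\int|\psi|^2\Big)^{1/2}\Big\|_\theta .
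\]
For small $\eps$, the map $(y,z)\mapsto(\tilde y,\tilde z)$ is a contraction, and its fixed point satisfies the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
Write $\Delta=\Delta(T-t,i)$. Subtracting the identities $\cS(P_T)+\cR(P_T)\Theta_T=0$ for finite and infinite $T$ gives
\begin{equation}\label{Thd}
\cR(P_T)(\Theta_T-\Theta_\infty)=B^\top\Delta+D^\top\Delta C_\infty .
\end{equation}
Since $B=\Pi B$, $D=\Pi D$ and $\Delta$ is symmetric, the first bound in \eqref{gain} follows. The second follows from $\Pi C_\infty^\top=\Pi C_\infty^\top\Pi$ and
\[
\varphi_\infty-\varphi_T=\Delta b+C_\infty^\top\Delta\sigma+(\Theta_\infty-\Theta_T)^\top(D^\top P_T\sigma+r).
\]

For both $P=P_T$ and $P=P_\infty$ we have
\[
-\cS(P)^\top\cR(P)^{-1}\cS(P)=\cS(P)^\top\Theta_\infty+\Theta_T^\top\cS(P)+\Theta_T^\top\cR(P)\Theta_\infty .
\]
The right side is affine in $P$. Subtracting the two Riccati equations therefore gives, with $\tau=T-t$,
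\begin{equation}\label{Dode}
\partial_\tau\Delta=\Lambda[\Delta]+\Delta A_\infty+A_T^\top\Delta+C_T^\top\Delta C_\infty,\qquad\Delta(0)=P_\infty .
\end{equation}
Here $A_T,C_T$ depend only on $(\tau,i)$. Multiply on the right by $\Pi$ and use the invariance of $V$. The result is a homogeneous linear equation for $\Delta\Pi$ with bounded coefficients. This proves the last sentence of the lemma.

As $\tau\to\infty$, the operator on the right of \eqref{Dode} tends to $\mathcal LH=\Lambda[H]+HA_\infty+A_\infty^\top H+C_\infty^\top HC_\infty$. We have
\[
(e^{\tau\mathcal L}H)(i)=\E^i\big[\Phi_\infty(\tau,0)^\top H(\alpha(\tau))\Phi_\infty(\tau,0)\big],
\]
so $\mathcal L$ is exponentially stable because $\kappa(2)>0$. A linear system whose coefficients tend to an exponentially stable matrix is exponentially stable. Hence $\mu_V>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{duhamel}]
(i) First let $T=\infty$. By linearity,
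\[
Y(j)=\Phi_\infty(j,\nu)Y(\nu)+\sum_{k=\nu}^{j-1}\Phi_\infty(j,k+1)\xi_k,
\]
where $\xi_k$ is the value at $k+1$ of the solution started from $0$ at time $k$. By the Markov property, $\|\Phi_\infty(j,k+1)\xi_k\|_\theta\le M_\theta(j-k-1)\|\xi_k\|_\theta$, and similarly for the first term. For $V$-valued vectors, $M_\theta^V$ may replace $M_\theta$. Lemma~\ref{local}(i), applied to each $\xi_k$ and then on $I_j$, gives \eqref{duh}.

Now let $T<\infty$. To bound $Y(j)$, use the same formula with the additional $V$-valued inputs $B(\Theta_T-\Theta_\infty)Y$ and $D(\Theta_T-\Theta_\infty)Y$. Then apply Lemma~\ref{local}(i) on $I_j$ to the original equation. For $y_j=e^{aj}[Y]^*_{\theta,j}$ we obtain
\[
y_j\le K\Big(e^{a\nu}\|Y(\nu)\|_\theta+\sum_{k=\nu}^je^{ak}\big([g]_{\theta,k}+[h]_{\theta,k}\big)\Big)+K\sum_{k=\nu}^{j-1}\gamma(T-k)y_k .
\]
The bracket is nondecreasing in $j$, and $\sum_{0\le k<T}\gamma(T-k)\le K$ by Lemma~\ref{gap}. The discrete Gronwall inequality gives \eqref{duh}.

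(ii) By the Markov property and time homogeneity, we may take $\nu=0$ with an arbitrary initial regime. Then \eqref{flow1} is a case of (i). For a unit vector $x\in V$, the process $(\Phi_T-\Phi_\infty)(\cdot,0)x$ starts from zero. It solves the limiting equation with $V$-valued inputs of norm at most $Ke^{-\mu(T-k)}e^{-\beta k}$ on $I_k$. By (i), its norm on $I_j$ is at most $Ke^{-\beta j}\sum_{k\le j}e^{-\mu(T-k)}$. This gives \eqref{flow2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mu}]
By \eqref{Dode} and It\^o's formula,
\[
\Delta(T,i)=\E^i\big[\Phi_T(T,0)^\top P_\infty(\alpha(T))\Phi_\infty(T,0)\big].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{duhamel}(i) give $\gamma(T)\le Ke^{-aT}M_2^V(T)$, which is the first assertion. Identity \eqref{cost} uses only that $P_\infty$ is an equilibrium, and its left side is at least $\la P_T(0,i)x,x\ra$. This proves \eqref{Dlow}. Taking $x\in V$ gives $\gamma\ge c\,(M_2^V)^2$, and the bounds on $\mu_V$ follow.
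\end{proof}

\begin{proof}[Proof of Proposition \ref{adjoint}]
\emph{Step 1. Bounds at integer times.} The conditional H\"older inequality and \eqref{flow1} with $\theta=p'$ give, for $j\le k<T\le\infty$,
\begin{equation}\label{holder}
\Big\|\E_j\int_{I_k\cap[0,T]}(\Phi_T(s,j)\Pi)^\top\varphi_T(s)\,ds\Big\|_p\le Ke^{-\beta(k-j)}f_k .
\end{equation}
Thus the series defining $\eta_\infty(j)$ converges in $L^p$, and $\|\eta_T(j)\|_p\le KF_j$.

\emph{Step 2. The limiting equation.} By the flow property,
\[
\eta_\infty(j)=\E_j\Big[(\Phi_\infty(j+1,j)\Pi)^\top\eta_\infty(j+1)+\int_{I_j}(\Phi_\infty(s,j)\Pi)^\top\varphi_\infty\,ds\Big].
\]
Solve \eqref{BSDE} on $I_j$ with terminal value $\eta_\infty(j+1)$, using Lemma~\ref{local}(ii) with $\theta=\ell$. The solution is $V$-valued. By It\^o's formula, its value at $j$ is the right side above. Here the stochastic integrals are true martingales, since $\ell>1$ and $\Phi_\infty$ has all moments. So these solutions join to form a solution on $[0,\infty)$.

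Since $\ell\le p$ and $F_{j+1}\le e^\beta F_j$, Step 1, Lemma~\ref{local}(ii) and \eqref{v} give \eqref{vb}.

\emph{Step 3. Differences at integer times.} Let $j<T<\infty$. The integrands in \eqref{rep} for the two horizons differ by
\[
\big((\Phi_\infty-\Phi_T)(s,j)\Pi\big)^\top\varphi_\infty+\big(\Phi_T(s,j)\Pi\big)^\top\Pi(\varphi_\infty-\varphi_T).
\]
By \eqref{gain}, \eqref{flow1}, \eqref{flow2} and the conditional H\"older inequality, an interval $I_k\subset[j,T]$ contributes at most $Ke^{-\beta(k-j)}e^{-\mu(T-k)}f_k$ in $L^p$. For $k>T-1$, apply \eqref{holder} to each horizon separately, and note that $e^{-\mu(T-k)^+}\ge e^{-\mu}$. Hence $\|\eta_\infty(j)-\eta_T(j)\|_p\le KF_j^T$.

\emph{Step 4. Differences on $I_j$.} The pair $(\eta_\infty-\eta_T,\zeta_\infty-\zeta_T)$ solves the equation of Lemma~\ref{local}(ii) with $\sA=A_\infty\Pi$, $\sC=C_\infty\Pi$ and
\[
g=\Pi(\Theta_\infty-\Theta_T)^\top(B^\top\eta_T+D^\top\zeta_T)+\Pi(\varphi_\infty-\varphi_T).
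\]
By \eqref{gain} and \eqref{vb}, $[g]_{\ell,j}\le Ke^{-\mu(T-j)}F_j\le KF_j^T$. If $j+1<T$, the terminal value has norm at most $KF^T_{j+1}\le KF_j^T$, by Step 3. Otherwise it equals $\eta_\infty(T)$, whose $L^\ell$ norm is at most $KF_j\le KF_j^T$. This bounds the first two terms of \eqref{vd}. For the third, \eqref{v} gives
\[
\cR(P_\infty)(v_T-v_\infty)=B^\top(\eta_\infty-\eta_T)+D^\top(\zeta_\infty-\zeta_T)+D^\top\Delta(\sigma+Dv_T),
\]
and $|D^\top\Delta|\le Ke^{-\mu(T-j)}$ on $I_j\cap[0,T]$.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{test} and \ref{quasi}]
\emph{Step 1. An invariant subspace.} Let $\sA,\sC:\cM\to\R^{n\times n}$, and let $\Psi$ solve $d\Psi=\sA\Psi\,dt+\sC\Psi\,dW$ with $\Psi(0)=I$. Fix $e\in\R^n$ and $i_1\in\cM$, and set
\[
H(\tau,i)=\E^i\big[\Psi(\tau)^\top ee^\top\Psi(\tau)\one_{\{\alpha(\tau)=i_1\}}\big]\ge0,\qquad U_i=\bigcap_{0<\tau<1}\ker H(\tau,i).
\]
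Then $\partial_\tau H=\Lambda[H]+H\sA+\sA^\top H+\sC^\top H\sC$. Let $x\in U_i$ and $0<\tau<1$. Evaluating the quadratic form of this equation at $x$ gives
\[
\la H(\tau,i)\sC(i)x,\sC(i)x\ra+\sum_{i'\ne i}\lambda_{ii'}\la H(\tau,i')x,x\ra=0 .
\]
Thus $\sC(i)x\in U_i$, and $x\in U_{i'}$ whenever $\lambda_{ii'}>0$. Since the chain is irreducible, $U_i=U$ does not depend on $i$. Applying the equation to the vector $x$ now leaves $H(\tau,i)\sA(i)x=0$. So $U$ is invariant under all $\sA(i),\sC(i)$. Letting $\tau\downarrow0$ with $i=i_1$ shows that $e\perp U$.

\emph{Step 2. Test controls.} Take $(\sA,\sC)=(A,C)$ and $j=0$, and fix an initial regime $i_0$. The process $Y^h$ is $V$-valued by the definition of $V$. Let $e\in V$, and suppose that $\la e,Y^h(1)\ra\one_{\{\alpha(1)=i_1\}}=0$ a.s. for every $h=u\one_{[t_0,t]}$ with $u\in\R^m$ and $0<t_0\le t\le1$. We show that $e=0$.

Fix $u$ and $t_0\in(0,1)$, and let $Y$ correspond to $u\one_{[t_0,1]}$. Applying the hypothesis to $u\one_{[t_0,t]}$ and conditioning at $t$ gives
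\[
\E\la H(1-t,\alpha(t))Y(t),Y(t)\ra=0,\qquad t_0\le t\le1 .
\]
So the right-continuous semimartingale $H(1-t,\alpha(t))Y(t)$ vanishes identically. Its drift and its $W$-integrand,
\[
(-\partial_\tau H+\Lambda[H])Y+H(AY+Bu)\qquad\text{and}\qquad H(CY+Du),
\]
vanish for almost every $t$. By right continuity they vanish at $t_0$, where $Y=0$. Every regime has positive probability at time $t_0$. Hence $H(1-t_0,i)B(i)u=H(1-t_0,i)D(i)u=0$ for all $i$. Thus $U$ contains the ranges of all $B(i),D(i)$. By Step 1, $V\subset U\perp e$, so $e=0$.

The unit sphere of $V$ is compact and $\cM$ is finite. So there is a finite set $\cH$ such that
\[
\sum_{h\in\cH}\E^{i_0}\big[|\la e,Y^h(1)\ra|\one_{\{\alpha(1)=i_1\}}\big]\ge c|e|\qquad(e\in V,\ i_0,i_1\in\cM).
\]
Every seminorm $\mathfrak n$ on $V$ dominates $|\la e,\cdot\ra|$ for some $e\in V$ with $|e|=|\mathfrak n|$. This proves Lemma~\ref{test} for $j=0$. Conditioning on $\alpha(j)$ gives the general case.

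\emph{Step 3. The irreducible case.} Assume (H5), take $(\sA,\sC)=(A_\infty,C_\infty)$, and let $e\ne0$. By Step 1, $U=\{0\}$. By compactness, as in Step 2,
\[
\int_0^1\E^i\,\mathfrak n_{\alpha(s)}(\Psi(s)x)\,ds\ge c|x|\max_{i'}|\mathfrak n_{i'}|
\]
for all seminorms $(\mathfrak n_{i'})$ on $\R^n$. Choose $\mathfrak n_i(x)=(\E^i|\Psi(\tau)x|^\theta)^{1/\theta}$. By the Markov property, the integrand is at most $(\E^i|\Psi(\tau+s)x|^\theta)^{1/\theta}\le K\mathfrak n_i(x)$. Therefore
\begin{equation}\label{uniform}
\big(\E^i|\Psi(\tau)x|^\theta\big)^{1/\theta}\ge cM_\theta(\tau)|x|\qquad\text{for all }i,\tau,x .
\end{equation}
Using the Markov property again, $M_\theta(\tau+\tau')\ge c^2M_\theta(\tau)M_\theta(\tau')$. So $c^2M_\theta$ is supermultiplicative, which forces $c^2M_\theta(\tau)\le e^{-\kappa(\theta)\tau}$. Together with \eqref{fekete} and \eqref{uniform}, this proves Lemma~\ref{quasi}.
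\end{proof}

\end{document}
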